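\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Most Frequent Distance in a Binary Code\\ of Positive Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Or asked how many words of a binary linear code can have the same weight. Linial and Samorodnitsky (2002) showed that above rate $1/2$ the fraction is $O(n^{-1/2})$, and Rao and Yehudayoff extended this to the distances of nonlinear codes. In this paper we treat the lower rates. For a fixed rate $R$ with $\frac1{K+1}<R<\frac1K$, the largest possible fraction of pairs of codewords at one Hamming distance is $1-\frac1K+O(n^{-1/2})$. For linear codes with $2^{-j-1}<R<2^{-j}$, it is $1-2^{-j}+O(n^{-1/2})$. We also determine the maximum, to the same accuracy, when the relative distance is prescribed, for all positive rates and relative distances off explicit boundary curves. As applications, we obtain sharp bounds on the Fourier weights of affine subspaces at degrees proportional to the codimension, and we asymptotically solve a problem of Hunter, Milojevi\'c, Sudakov, and Tomon on repeated intersection sizes, for families of exponential size and again off boundary curves. The main step is a Gaussian bound on the characteristic function of an inner product that holds up to constant frequencies.
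\end{abstract}

\section{Introduction}

The distance distribution $P^{(A)}$ of a binary code $A\subseteq\{-1,1\}^n$ is the law of the Hamming distance between two independent uniform codewords. Ahlswede and Katona \cite{AK} asked how small its mean can be for a given size of $A$. Ahlswede and Alth\"ofer \cite{AA} gave the asymptotic answer at each fixed rate. For codes of fixed density $a=|A|/2^n$, linear programming bounds were obtained by Fu, Wei, and Yeung \cite{FWY} and by Yu and Tan \cite{YT}, and further densities were settled recently in \cite{Yu,FH}.

Yu and Tan also bounded single entries of the dual distance distribution, that is, the Fourier weights of $A$. When this distribution is normalized to have mass one, their bounds are $1-a$ at even degrees $m\ge2$ and $1/2$ at odd degrees $m\ge3$. For fixed $a$ and $m$, their linear program gives nothing better as $n\to\infty$. If $A$ is linear, the normalized dual distribution is the distance distribution of the dual code. This leads to the question studied here: \emph{how large can one entry $P^{(A)}(k)$ be for a code of a given rate?}

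Above rate $1/2$, every entry is small. Ahlswede, El Gamal, and Pang \cite{AEP} proved that $|A||B|\le2^n$ if all distances between $A$ and $B$ are equal, and Ahlswede \cite{Ahl} studied such pairs with a specified distance. Answering Ben-Or, Linial and Samorodnitsky \cite{LS} showed that $P^{(A)}(k)=O(n^{-1/2})$ for linear codes of fixed rate above $1/2$. Following the work of Chakrabarti and Regev \cite{CR} on the gap-Hamming problem, Rao and Yehudayoff \cite{RY} proved the same bound without linearity. At rate $1/2$, half of all pairs can lie at one distance. To our knowledge, the maximum was not known at any smaller positive rate.

We show that the maximum is a step function of the rate. It equals $1-\frac1K+O(n^{-1/2})$ between rates $\frac1{K+1}$ and $\frac1K$, and for linear codes the steps occur only at powers of $1/2$. We also locate the steps for each prescribed relative distance $k/n$. The codes that asymptotically attain the maximum consist of $K$ classes of equal size, with the same distance between any two words of different classes. They are Hamming space analogues of the Lenz configurations in Erd\H{o}s's theorem on unit distances in Euclidean space \cite{Erd}.

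For the upper bound, we partition a code into large subcodes, each of which minimizes a modified average distance for its size. For two such subcodes we prove a dichotomy: either their covariance matrices are nearly orthogonal, or each distance between them has probability $O(n^{-1/2})$. An entropy inequality limits the number of subcodes that can be pairwise nearly orthogonal, and Tur\'an's theorem completes the proof.

Section II contains the definitions and the results that we quote. Section III presents the bounds for general codes and compares them with earlier work. Section IV treats linear codes and Fourier weights, and Section V treats intersections in set families. The longer proofs are in the appendices.

\section{Background}

\subsection{Definitions}

A \emph{code} is a nonempty set $A\subseteq\{-1,1\}^n$, and its \emph{rate} is $\frac1n\log_2|A|$. Its distance distribution is
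\[
P^{(A)}(k):=\frac1{|A|^2}\bigl|\{(x,y)\in A^2:d_{\mathrm H}(x,y)=k\}\bigr|,
\qquad d_{\mathrm H}(x,y)=\frac{n-\ip xy}2 .
\]
A code is \emph{linear} if it is a group under coordinatewise multiplication. In that case $P^{(A)}(k)$ is the fraction of codewords of weight $k$, where the weight is the number of entries $-1$. For $0<R<1$, put
\[
\alpha(n,R,k):=\max_{|A|\ge2^{Rn}}P^{(A)}(k),
\]
and let $\alpha_{\mathrm{lin}}(n,R,k)$ be the same maximum over linear codes.

We write $\mu_A$ and $\Sigma_A$ for the mean and covariance matrix of a uniform element of $A$. The average distance of $A$ is $\frac12\tr\Sigma_A$. Entropy $H$ is measured in bits, and $h$ is the binary entropy function. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_{\mathrm F}$. The letter $G$ denotes a standard Gaussian vector.

\begin{defn}
Let $b\ge1$. A code $B$ is \emph{$b$-regular} if the difference $U=X-X'$ of two independent uniform elements of $B$ satisfies
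\begin{align}
\E e^{\ip\xi U}&\le e^{b|\xi|^2/2},\label{eq:R1}\\
\PP\bigl(|U^\top\Lambda U-\E U^\top\Lambda U|\ge s\bigr)&\le b\,e^{-s^2/(bn)}\label{eq:R2}
\end{align}
for all $\xi\in\mathbb R^n$, all $s\ge0$, and all symmetric $\Lambda$ with $\|\Lambda\|\le1$.
\end{defn}

Here $|U|\le2\sqrt n$, and \eqref{eq:R1} gives $\operatorname{Cov}(U)=2\Sigma_B\preceq bI$. Every translate $zB$, $z\in\{-1,1\}^n$, of a $b$-regular code is $b$-regular. Suppose that $X,Y$ are independent and uniform on $b$-regular codes $B,B'$, and that $v$ is the zero vector or the all-ones vector. Then
\begin{equation}\label{eq:var}
\operatorname{Var}\ip{X+v}{Y+v}=\tr(\Sigma_B\Sigma_{B'})+|\Sigma_B^{1/2}(\mu_{B'}+v)|^2+|\Sigma_{B'}^{1/2}(\mu_B+v)|^2\le5bn .
\end{equation}

\subsection{Known Results}

We use standard facts about subgaussian variables and Gaussian quadratic forms \cite{Ver}, together with four classical theorems. The first is the weighted form of Tur\'an's theorem.

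\begin{fact}[Motzkin--Straus \cite{MS}]\label{f:MS}
If a graph has no clique on $K+1$ vertices, then two independent vertices with any common distribution are adjacent with probability at most $1-1/K$.
\end{fact}

\begin{fact}[Bose--Burton \cite{BB}]\label{f:BB}
If $S\subseteq\mathbb F_2^d\setminus\{0\}$ and $S\cup\{0\}$ contains no subspace of dimension $j+1$, then $|S|\le(1-2^{-j})2^d$.
\end{fact}

\begin{fact}[Talagrand \cite{Tal}; see {\cite[Section 8.6]{Ver}}]\label{f:T}
There is an absolute constant $C_{\mathrm T}\ge1$ such that, in any dimension, a random vector $U$ satisfying \eqref{eq:R1} obeys
$\E\max_{\xi\in T}\ip\xi U\le C_{\mathrm T}\sqrt b\;\E\max_{\xi\in T}\ip\xi G$
for every finite set $T$.
\end{fact}

\begin{fact}[Caffarelli \cite{Caf}]\label{f:C}
A probability measure with a log-concave density relative to $N(0,I)$ is the image of $N(0,I)$ under a $1$-Lipschitz map.
\end{fact}

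\section{Sharp Bounds on the Distance Distribution}

\subsection{The Bounds}

For an integer $K\ge2$, let $\delta_K:=\lfloor K^2/4\rfloor/\binom K2$. This is the Plotkin limit on the relative distance of $K$ words. For $0\le\delta\le\delta_K$, define
\[
R_K(\delta):=\begin{cases}
\dfrac1K\,h\Bigl(\min\Bigl\{\dfrac12,\dfrac{K\delta}2\Bigr\}\Bigr)&K\text{ odd},\\[2ex]
\dfrac1K\,h\Bigl(\min\Bigl\{\dfrac12,\dfrac{K\delta}2,\dfrac{K^2}4-\dbinom K2\delta\Bigr\}\Bigr)&K\text{ even}.
\end{cases}
\]
Set $R_K(\delta):=0$ for $\delta>\delta_K$, and $R_1(\delta):=1$.

\begin{thm}[General Codes]\label{thm:main}
Fix $R\in(0,1)$, $\delta\in[0,1]$, and an integer $K\ge1$. Let $k=k(n)$ satisfy $k/n\to\delta$. The following hold for all large $n$.
\begin{enumerate}
\item If $R>R_{K+1}(\delta)$, then
\begin{equation}\label{eq:main}
\alpha(n,R,k)\le1-\frac1K+\frac C{\sqrt n},
\end{equation}
where $C$ depends only on $R$, $\delta$, and $K$.
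\item If $K\ge2$, $R<R_K(\delta)$, $\delta<\delta_K$, and either $k$ is even or $K=2$, then $\alpha(n,R,k)\ge1-1/K$.
\end{enumerate}
\end{thm}

Suppose that $(R,\delta)$ is off the boundary curves, meaning that $R\ne R_K(\delta)$ for all $K$ and $\delta\notin\{\delta_3,\delta_5,\dots\}$. Let $K^*$ be the largest $K$ with $R<R_K(\delta)$. For odd $k$, the pairs at distance $k$ form a bipartite graph, so $\alpha\le1/2$. Theorem \ref{thm:main} therefore gives
\[
\alpha(n,R,k)=O(n^{-1/2})+\begin{cases}1-1/K^*&k\text{ even},\\1-1/\min\{K^*,2\}&k\text{ odd}.\end{cases}
\]
We do not determine $\alpha$ on the boundary curves. Maximizing over $k$ gives the following.

\begin{cor}[Most Frequent Distance]\label{cor:main}
For a fixed $R$ with $\frac1{K+1}<R<\frac1K$,
\[
\max_k\alpha(n,R,k)=1-\frac1K+O(n^{-1/2}).
\]
\end{cor}

Appendix \ref{app:main} derives these results from three propositions, which are proved in Appendices \ref{app:reg}--\ref{app:ent}. The first is a relative form of Chang's bound \cite{Chang}, with a subcode in the role of the whole cube.

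\begin{prop}[Regular Subcodes]\label{prop:reg}
For every $\varepsilon>0$ there is $b=b(\varepsilon)$ such that every code $A$ of length $n$ contains a $b$-regular code $B$ with $|B|\ge2^{-\varepsilon n}|A|$.
\end{prop}

The second is the main step. It makes no assumption on the rates of the two codes.

\begin{prop}[Fourier Decay]\label{prop:decay}
For all $b\ge1$ and $\eta>0$ there are $c,C,\theta_0,n_0>0$ with the following property. Let $B,B'$ be $b$-regular codes of length $n\ge n_0$ with $\tr(\Sigma_B\Sigma_{B'})\ge\eta n$. Let $X,Y$ be independent and uniform on $B,B'$, and let $Z=\ip XY+f(X)+g(Y)$, where $f,g$ are arbitrary real functions. Then
\[
|\E e^{\mathrm i\theta Z}|\le e^{-c\theta^2n}\quad\text{for }|\theta|\le\theta_0,
\qquad\text{and}\qquad
\max_{y\in\mathbb R}\PP(Z=y)\le\frac C{\sqrt n}.
\]
\end{prop}

The third concerns the pairs that Proposition \ref{prop:decay} leaves out. It says that nearly orthogonal vectors must share the entropy of each coordinate.

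\begin{prop}[Entropy Inequality]\label{prop:ent}
Let $X_1,\dots,X_K$ be random vectors in $\{-1,1\}^n$ with covariance matrices $\Sigma_1,\dots,\Sigma_K$. If $\eta>0$ and $\tr(\Sigma_i\Sigma_{i'})\le\eta n$ for all $i\ne i'$, then
\[
\sum_{i=1}^KH(X_i)\le\sum_{t=1}^n\max_iH(X_{i,t})+2K\eta^{1/6}n .
\]
\end{prop}

\subsection{Comparisons to Earlier Results}

The case $K=1$ of Corollary \ref{cor:main} is due to Rao and Yehudayoff \cite{RY}, and to Linial and Samorodnitsky \cite{LS} for linear codes. The argument of \cite{RY} also proves Fourier decay. It reveals the coordinates of $X$ and $Y$ in opposite orders and needs many coordinates at which both are unpredictable. This is guaranteed only when the two rates sum to more than one. Proposition \ref{prop:decay} replaces that requirement with a condition on covariances, which remains useful at every positive rate.

For a prescribed relative distance, the first threshold in Theorem \ref{thm:main} is $R_2(\delta)=h(\delta)/2$. It is the rate at which two codes of equal size can have all cross distances equal to $\delta n$, the setting of \cite{AEP,Ahl}. Above this rate, the theorem shows that the fraction of pairs at that distance falls to $O(n^{-1/2})$.

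Gaussian approximation of inner products was studied for log-concave vectors by Jiang, Lee, and Vempala \cite{JLV}. Our vectors are discrete and may have minimum distance proportional to $n$. Moreover, a central limit theorem controls only frequencies of order $n^{-1/2}$, whereas the error term in \eqref{eq:main} comes from frequencies up to a constant. Remark \ref{rem:sharp} shows that the order of this term cannot be improved in general.

\section{Bounds for Linear Codes and Fourier Weights}

Put $L_0(\delta):=1$ and, for $j\ge1$,
\[
L_j(\delta):=\max\Bigl\{0,\min\bigl\{2^{1-j}\delta,\;1-(2-2^{1-j})\delta\bigr\}\Bigr\}.
\]
These functions are nonincreasing in $j$, and $L_j(\delta)\le L_j(1/2)=2^{-j}$.

\begin{thm}[Linear Codes]\label{thm:lin}
Fix $R\in(0,1)$, $\delta\in[0,1]$, and an integer $j\ge0$. Let $k/n\to\delta$. The following hold for all large $n$.
\begin{enumerate}
\item If $R>L_{j+1}(\delta)$, then $\alpha_{\mathrm{lin}}(n,R,k)\le1-2^{-j}+C/\sqrt n$, where $C=C(R,\delta,j)$.
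\item If $2^j\nmid k$, then $\alpha_{\mathrm{lin}}(n,R,k)\le1-2^{-j}$.
\item If $j\ge1$, $R<L_j(\delta)$, and $2^{j-1}\mid k$, then $\alpha_{\mathrm{lin}}(n,R,k)\ge1-2^{-j}$.
\end{enumerate}
Moreover, if $2^{-j-1}<R<2^{-j}$, then $\max_k\alpha_{\mathrm{lin}}(n,R,k)=1-2^{-j}+O(n^{-1/2})$.
\end{thm}

Thus, off the curves $R=L_j(\delta)$, the maximum is $1-2^{-j^*}+O(n^{-1/2})$, where $j^*$ is the largest $j$ with $R<L_j(\delta)$ and $2^j\mid2k$. The proof is in Appendix \ref{app:lin}.

The lower bound comes from an elementary combination of Reed--Muller and simplex codes, which we describe over $\mathbb F_2$. A message $(\sigma,\beta)\in\mathbb F_2^j\times\mathbb F_2^u$ is encoded as
\begin{equation}\label{eq:code}
(\sigma\cdot v+\beta_i)_{v\in\mathbb F_2^j}\ \text{ for }i=1,\dots,u,\quad\text{followed by $w$ copies of }(\sigma\cdot v)_{v\in\mathbb F_2^j\setminus\{0\}} .
\end{equation}
For $j\ge1$ and $u+w\ge1$, this code has dimension $j+u$ and length $2^ju+(2^j-1)w$. Every word with $\sigma\ne0$ has weight $2^{j-1}(u+w)$.

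\begin{rem}\label{rem:sharp}
Take $w=0$ and $u$ even in \eqref{eq:code}. The rate exceeds $2^{-j}$, and the fraction of words of weight $n/2$ is
\[
1-2^{-j}+2^{-j-u}\binom u{u/2}=1-2^{-j}+\Theta(n^{-1/2}).
\]
Hence the error term has the correct order in Theorem \ref{thm:lin} at $\delta=1/2$, and in Corollary \ref{cor:main} for $K=2^j$.
\end{rem}

We now return to Fourier weights. For $f=2\cdot1_A-1$, let $\mathbf W_m:=\sum_{|S|=m}\hat f_S^2$, where $\hat f_S$ is the mean of $f(x)\prod_{t\in S}x_t$ over the cube. For $a=|A|/2^n\le1/2$, the bounds of \cite{YT} read $\mathbf W_m\le4a(1-a)$ for even $m\ge2$ and $\mathbf W_m\le2a$ for odd $m\ge3$. Let $A$ be an affine subspace of codimension $d$, that is, a coset of a linear code whose dual $\mathcal C$ has dimension $d$. Then $a=2^{-d}$ and
\begin{equation}\label{eq:W}
\mathbf W_m=4a\,P^{(\mathcal C)}(m),\qquad m\ge1 .
\end{equation}
The next bound, also proved in Appendix \ref{app:lin}, does not depend on $n$.

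\begin{thm}[Fourier Weights of Affine Subspaces]\label{thm:four}
For every integer $j\ge0$ and every $\varepsilon>0$, there is $C$ such that each affine subspace of codimension $d\ge1$, in any dimension $n$, satisfies
\[
\mathbf W_m\le4a\Bigl(1-2^{-j}+\frac C{\sqrt d}\Bigr)\qquad\text{for }1\le m\le(2^j-\varepsilon)d .
\]
If $1\le j<d$, $2^{j-1}\mid m$, and $m\ge2^{j-1}(d-j)$, then for a suitable $n$ some affine subspace of codimension $d$ has $\mathbf W_m\ge4a(1-2^{-j})$.
\end{thm}

Among affine subspaces, the bound $2a$ for odd $m$ is therefore attained once $m\ge d-1$. For $m\le(1-\varepsilon)d$, it is too large by a factor of order at least $\sqrt d$. As $d\to\infty$, the bound $4a(1-a)$ can be asymptotically attained only if $m/d\to\infty$. Our method does not extend Theorem \ref{thm:four} to arbitrary Boolean functions.

\section{Application to Set Intersections}

Hunter, Milojevi\'c, Sudakov, and Tomon \cite[Problem 1.4]{HMST} asked for the largest number of pairs with intersection size exactly $k$ in a family of a given number of subsets of $\{1,\dots,n\}$. Let $\alpha_\cap(n,R,k)$ be the largest fraction of such ordered pairs in a family of at least $2^{Rn}$ sets. They proved that this fraction tends to zero for $R>1/2$ \cite[Theorem 1.5]{HMST}. For $k=0$, Alon and Frankl \cite{AF} had proved the bound $1-1/K+o(1)$ for $R>1/(K+1)$. Define
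\[
S_K(\delta):=\frac1K\,h\Bigl(\min\Bigl\{\frac12,\frac{K(1-\delta)}2\Bigr\}\Bigr),\qquad K\ge2 .
\]

\begin{thm}[Repeated Intersections]\label{thm:int}
Fix $R\in(0,1)$, $\delta\in[0,1]$, and an integer $K\ge1$. Let $k/n\to\delta$. The following hold for all large $n$.
\begin{enumerate}
\item If $R>S_{K+1}(\delta)$, then $\alpha_\cap(n,R,k)\le1-1/K+C/\sqrt n$, where $C=C(R,\delta,K)$.
\item If $K\ge2$ and $R<S_K(\delta)$, then $\alpha_\cap(n,R,k)\ge1-1/K$.
\end{enumerate}
\end{thm}

This determines $\alpha_\cap$ to within $O(n^{-1/2})$ off the curves $R=S_K(\delta)$. Since $S_{K+1}\le1/(K+1)$, the Alon--Frankl density $1-1/K$ is an asymptotic upper bound for every intersection size. The proof is in Appendix \ref{app:int}.

\appendices

\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}

For $M\succeq0$, let $F(M):=\tr M+\ln\det(I+M)$. This function is concave, and $0\le F(\Sigma_B)\le2n$ for every code $B$. Put $\lambda:=\varepsilon(\ln2)/2$, and choose a nonempty $B\subseteq A$ that maximizes $\ln|B|-\lambda F(\Sigma_B)$. Comparison with $A$ gives $|B|\ge2^{-\varepsilon n}|A|$.

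For a nonempty $E\subseteq B$, put $p:=|E|/|B|$ and $\Delta:=\mu_E-\mu_B$. Let $M_E$ be the average of $(x-\mu_B)(x-\mu_B)^\top$ over $E$. Then $M_B=\Sigma_B$ and $M_E=\Sigma_E+\Delta\Delta^\top$, so $F(\Sigma_E)\le F(M_E)-|\Delta|^2$. The choice of $B$ implies
\begin{equation}\label{eq:max}
\lambda\bigl(F(M_B)-F(M_E)+|\Delta|^2\bigr)\le\ln(1/p).
\end{equation}

Let $P:=I+M_B$. The gradient of $F$ at $M_B$ is $T:=I+P^{-1}$. If $p<1$, then $M_B=pM_E+(1-p)M_{B\setminus E}$. Concavity and \eqref{eq:max} for $B\setminus E$ give
\[
\frac{\lambda p}{1-p}\tr\bigl(T(M_E-M_B)\bigr)\le\lambda\bigl(F(M_B)-F(M_{B\setminus E})\bigr)\le\ln\frac1{1-p}\le\frac p{1-p}.
\]
Hence $\lambda\tr(T(M_E-M_B))\le1$, which is also true for $p=1$.

Add this inequality to \eqref{eq:max}. With $D:=P^{-1/2}(I+M_E)P^{-1/2}$, we have
\[
F(M_B)-F(M_E)+\tr\bigl(T(M_E-M_B)\bigr)=\tr D-n-\ln\det D\ge\|D^{1/2}-I\|_{\mathrm F}^2,
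\]
because $r-1-\ln r\ge(\sqrt r-1)^2$ for $r>0$. Therefore
\begin{equation}\label{eq:breg}
|\Delta|^2+\|D^{1/2}-I\|_{\mathrm F}^2\le\lambda^{-1}\ln(e/p).
\end{equation}

Let $X$ be uniform on $B$, and put $\bar X:=X-\mu_B$. For a unit vector $v$ and $s>0$, apply \eqref{eq:breg} to the event $E=\{\ip v{\bar X}\ge s\}$, if it is nonempty. Since $|\Delta|\ge s$, this event has probability at most $e^{1-\lambda s^2}$. As $\bar X$ is centered, there is $b_1=b_1(\lambda)$ with
\begin{equation}\label{eq:sg}
\E e^{\ip\xi{\bar X}}\le e^{b_1|\xi|^2/2}\qquad\text{for all }\xi .
\end{equation}
In particular, $\|P\|\le1+b_1$.

Next, for any nonempty $E\subseteq B$, write
\[
M_E-M_B=\bigl[P^{1/2}(D^{1/2}-I)\bigr]\bigl[(D^{1/2}+I)P^{1/2}\bigr].
\]
The second factor has Frobenius norm at most $\sqrt{\tr(I+M_E)}+\sqrt{\tr P}\le\sqrt{5n}+\sqrt{2n}<4\sqrt n$. For symmetric $\Lambda$ with $\|\Lambda\|\le1$, inequality \eqref{eq:breg} now gives
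\[
\tr\bigl(\Lambda(M_E-M_B)\bigr)\le4\sqrt{(1+b_1)\lambda^{-1}n\ln(e/p)} .
\]
Taking for $E$ the event below, we obtain
\begin{equation}\label{eq:quad}
\PP\bigl(\bar X^\top\Lambda\bar X-\tr(\Lambda\Sigma_B)\ge s\bigr)\le\exp\Bigl(1-\frac{\lambda s^2}{16(1+b_1)n}\Bigr).
\end{equation}
Replacing $\Lambda$ by $-\Lambda$ gives the lower tail.

Finally, let $U=\bar X-\bar X'$. Then \eqref{eq:R1} follows from \eqref{eq:sg}. In the expansion of $U^\top\Lambda U$, the two quadratic terms obey \eqref{eq:quad}. The cross term $-2\bar X^\top\Lambda\bar X'$ is controlled by \eqref{eq:sg} conditionally on $\bar X'$, since $|\Lambda\bar X'|\le2\sqrt n$. This proves \eqref{eq:R2} with $b$ depending only on $\varepsilon$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:decay}}\label{app:decay}

Raising a characteristic function to the power $N$ replaces a vector by a sum of $N$ independent copies, and replaces the frequency $\theta$ by $\theta\sqrt N$ after normalization. We take $N$ of order $\theta^{-2}$. It then suffices to compare the sum with a Gaussian vector at a small constant frequency, and a loss of $e^{\varepsilon n}$ is affordable.

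Throughout, $U=X-X'$ is the difference vector of the $b$-regular code $B$. Put
\[
L:=2C_{\mathrm T}\sqrt b,\qquad\Sigma:=\operatorname{Cov}(U/L)\preceq I .
\]

\subsection{A Gaussian Coupling}

The next lemma assembles known ideas, and we include its proof for completeness. Step 1 is van Handel's derivation of convex domination from Talagrand's theorem \cite{vH}, which uses a tensorization idea of J.~Liu. Step 2 follows the maximum entropy coupling of Hua, Song, and Tudose \cite{HST}. Step 3 is a Brownian completion of the kind introduced by Maurey.

\begin{lem}\label{lem:couple}
There are random vectors $G_0,G_1,W$, a random matrix $0\preceq Q\preceq I$, and a random element $\omega$ such that
\begin{equation}\label{eq:couple}
U/L+G_1=G_0+W .
\end{equation}
Here $G_0$ and $G_1$ are each standard Gaussian, and $G_1$ is independent of $U$. The pair $(G_0,Q)$ is a function of $\omega$, and given $\omega$ the vector $W$ has law $N(0,Q)$.
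\end{lem}

\begin{IEEEproof}
Let $U$ take the values $u_1,\dots,u_M$ with probabilities $\pi_1,\dots,\pi_M$, which are positive and rational. Consider affine functions $\ell_i(x)=\ip{\xi_i}x+c_i$, and put $\ell^*:=\max_i\ell_i$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:cx}
\sum_i\pi_i\ell_i(u_i)\le\E\ell^*(LG/2).
\end{equation}
Let $r$ be such that all $r\pi_i$ are integers. Let $\mathcal T$ be the set of sequences $(i_1,\dots,i_r)$ in which each $i$ occurs $r\pi_i$ times. Take independent copies $U^{(s)}$ of $U$ and $G^{(s)}$ of $G$. By the law of large numbers, the index sequence of $(U^{(1)},\dots,U^{(r)})$ can be turned into an element of $\mathcal T$ by changing $o(r)$ entries in expectation. The concatenation of the $U^{(s)}$ satisfies \eqref{eq:R1}, so Fact \ref{f:T} gives
\[
r\sum_i\pi_i\ip{\xi_i}{u_i}-o(r)\le\E\max_{\mathcal T}\sum_s\ip{\xi_{i_s}}{U^{(s)}}\le\E\max_{\mathcal T}\sum_s\ip{\xi_{i_s}}{LG^{(s)}/2}.
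\]
Add $\sum_sc_{i_s}=r\sum_i\pi_ic_i$, which is constant on $\mathcal T$. The right side is then at most $r\,\E\ell^*(LG/2)$. Dividing by $r$ and letting $r\to\infty$ proves \eqref{eq:cx}.

\emph{Step 2.} Consider the following functions of $(\ell_1,\dots,\ell_M)$:
\[
J:=\E\ln\sum_ie^{\ell_i(LG)}-\sum_i\pi_i\ell_i(u_i),\qquad
J_\infty:=\E\ell^*(LG)-\sum_i\pi_i\ell_i(u_i)\le J .
\]
Since $\E U=\E G=0$, adding one affine function to every $\ell_i$ does not change $J$. We may thus minimize $J$ on the subspace $\sum_i\pi_i\ell_i\equiv0$.

At each nonzero point of this subspace, $J_\infty>0$. Indeed, if $\ell^*$ is not affine, then the strict Jensen inequality gives $\E\ell^*(LG)>\E\ell^*(LG/2)$, and \eqref{eq:cx} applies. If $\ell^*$ is affine, then all $\xi_i$ are equal, hence zero, and $J_\infty=\max_ic_i>0$. As $J_\infty$ is continuous and positively homogeneous, $J$ tends to infinity on the subspace and attains its minimum.

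At a minimizer, put $p_i(x):=e^{\ell_i(Lx)}/\sum_{i'}e^{\ell_{i'}(Lx)}$. Differentiating $J$ in $c_i$ and $\xi_i$ gives
\[
\E p_i(G)=\pi_i,\qquad\E[Gp_i(G)]=\pi_iu_i/L .
\]
Let $\nu_i$ have density $p_i/\pi_i$ relative to $N(0,I)$. Then $\nu_i$ is a probability measure with mean $u_i/L$, and $\sum_i\pi_i\nu_i=N(0,I)$. Since $p_i$ is log-concave, Fact \ref{f:C} gives a $1$-Lipschitz map $\Phi_i$ carrying $N(0,I)$ to $\nu_i$.

\emph{Step 3.} Let $\beta,\beta'$ be standard Brownian motions in $\mathbb R^n$, with $U,\beta,\beta'$ independent. Put $\omega:=(U,\beta)$. On the event $U=u_i$, set $G_0:=\Phi_i(\beta_1)$. Then $G_0$ is standard Gaussian, and It\^o's formula gives
\[
G_0=U/L+\int_0^1\Gamma_s\,d\beta_s .
\]
Here $\Gamma_s$ is the Jacobian of $x\mapsto\E\Phi_i(x+\sqrt{1-s}\,G)$ at $\beta_s$, so $\|\Gamma_s\|\le1$. Define
\[
W:=\int_0^1(I-\Gamma_s\Gamma_s^\top)^{1/2}d\beta'_s,\qquad
Q:=\int_0^1(I-\Gamma_s\Gamma_s^\top)\,ds,\qquad
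G_1:=\int_0^1\Gamma_s\,d\beta_s+W .
\]
By L\'evy's characterization, $G_1$ is standard Gaussian conditionally on $U$. The remaining assertions follow from the construction.
\end{IEEEproof}

\subsection{Sums of Independent Copies}

We next average the random covariances $Q$, as in the martingale approach to central limit theorems \cite{EMZ}. Condition \eqref{eq:R2} makes this averaging accurate outside an exponentially rare event.

\begin{lem}\label{lem:sum}
Let $S:=(U^{(1)}+\dots+U^{(N)})/(L\sqrt N)$, where the $U^{(s)}$ are independent copies of $U$, and let $G$ be independent of $S$. Let $\rho$ be the density of $S+\sqrt3\,G$ relative to $\gamma:=N(0,3I+\Sigma)$. For every $\varepsilon>0$ there is $N_0=N_0(b,\varepsilon)$ such that $\|\rho\|_{L^2(\gamma)}\le e^{\varepsilon n}$ whenever $n,N\ge N_0$.
\end{lem}

\begin{IEEEproof}
Fix a symmetric $\Lambda$ with $\|\Lambda\|\le1$. Evaluating its quadratic form on both sides of \eqref{eq:couple} gives
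\[
L^{-2}U^\top\Lambda U+2L^{-1}U^\top\Lambda G_1+G_1^\top\Lambda G_1=G_0^\top\Lambda G_0+2G_0^\top\Lambda W+W^\top\Lambda W .
\]
Outside an event of exponentially small probability, the six terms are within $\varepsilon n/6$ of
\[
\tr(\Lambda\Sigma),\quad0,\quad\tr\Lambda,\quad\tr\Lambda,\quad0,\quad\tr(\Lambda Q),
\]
respectively. For the first term this is \eqref{eq:R2}. For the others, use the tail bounds for linear and quadratic forms of Gaussian vectors. In the second term we condition on $U$ and use $|U|\le2\sqrt n$. In the last two we condition on $\omega$ and use $\|Q\|\le1$ and $\PP(|G_0|>2\sqrt n)\le e^{-n/2}$. Hence there is $c=c(b,\varepsilon)>0$ such that, for large $n$ and every such $\Lambda$,
\begin{equation}\label{eq:Qconc}
\PP\bigl(\tr(\Lambda(Q-\Sigma))>\varepsilon n\bigr)\le e^{-cn}.
\end{equation}

Take $N$ independent copies of the coupling. Put $\Delta_s:=Q^{(s)}-\Sigma$, $\Lambda_s:=\frac1N\sum_{r<s}\Delta_r$, and $\bar\Delta:=\frac1N\sum_s\Delta_s$. All these matrices have norm at most one, and
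\[
\|\bar\Delta\|_{\mathrm F}^2\le\frac nN+\frac2N\sum_{s=1}^N\tr(\Lambda_s\Delta_s).
\]
Each trace is at most $n$. By \eqref{eq:Qconc}, it exceeds $\varepsilon n$ with probability at most $e^{-cn}$, conditionally on the earlier copies. The probability that this happens for at least $\varepsilon N$ indices is at most $2^Ne^{-c\varepsilon Nn}\le e^{-n}$ when $n$ and $N$ are large. Otherwise $\|\bar\Delta\|_{\mathrm F}^2\le5\varepsilon n$, provided $N\ge1/\varepsilon$. Since $\|\bar\Delta\|_{\mathrm F}^2\le n$ always, we get
\begin{equation}\label{eq:expF}
\E e^{\|\bar\Delta\|_{\mathrm F}^2/4}\le e^{5\varepsilon n/4}+e^{-3n/4}\le e^{2\varepsilon n}.
\end{equation}

Sum \eqref{eq:couple} over the copies, divide by $\sqrt N$, and add an independent $N(0,2I)$ vector. This shows that $S+\sqrt3\,G$ has the law of $\bar G+\zeta$. Here $\bar G$ is a standard Gaussian function of $\bar\omega=(\omega^{(1)},\dots,\omega^{(N)})$. Given $\bar\omega$, the vector $\zeta$ has law $N(0,P_0+\bar\Delta)$, where $P_0:=2I+\Sigma$.

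If $\zeta$ instead had law $N(0,P_0)$ independently of $\bar\omega$, then $\bar G+\zeta$ would have law $\gamma$. So $\rho$ is a conditional expectation of the likelihood ratio between these two laws of $(\bar\omega,\zeta)$. Put $D:=P_0^{-1/2}\bar\Delta P_0^{-1/2}$, so that $\|D\|\le1/2$ and $\|D\|_{\mathrm F}\le\|\bar\Delta\|_{\mathrm F}/2$. Given $\bar\omega$, the second moment of the likelihood ratio is a Gaussian integral equal to $\det(I-D^2)^{-1/2}\le e^{\|D\|_{\mathrm F}^2}$. Jensen's inequality and \eqref{eq:expF} give $\|\rho\|_{L^2(\gamma)}^2\le e^{2\varepsilon n}$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:decay}}

Let $V=Y-Y'$ be the difference vector of $B'$, and let
\[
\varphi(\xi):=\E e^{\mathrm i\ip\xi U}=|\E e^{\mathrm i\ip\xi X}|^2\in[0,1].
\]
Two applications of the Cauchy--Schwarz inequality remove $f$ and $g$, giving $|\E e^{\mathrm i\theta Z}|^4\le\E\varphi(\theta V)$. We may assume $\theta>0$. Let $S$ be as in Lemma \ref{lem:sum}, with characteristic function $\varphi_S$, and put $t:=L\theta\sqrt N$. By Jensen's inequality,
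\begin{equation}\label{eq:power}
|\E e^{\mathrm i\theta Z}|^{4N}\le\E\varphi(\theta V)^N=\E\varphi_S(tV).
\end{equation}

Put $P:=3I+\Sigma$. Computing the characteristic function of $S+\sqrt3\,G$ in two ways gives, for every $v$,
\[
\varphi_S(tv)\,e^{t^2v^\top\Sigma v/2}=\int\rho(x)\,e^{\mathrm it\ip xv+t^2v^\top Pv/2}\,d\gamma(x).
\]
If $V'$ is an independent copy of $V$, then
\[
\int\Bigl|\E e^{\mathrm it\ip xV+t^2V^\top PV/2}\Bigr|^2d\gamma(x)=\E e^{t^2V^\top PV'}\le e^{32bt^4n},
\]
where we used \eqref{eq:R1} for $V$ and $|PV'|\le8\sqrt n$. The Cauchy--Schwarz inequality and Lemma \ref{lem:sum} now give, for $n,N\ge N_0(b,\varepsilon)$,
\begin{equation}\label{eq:key}
\E\Bigl[\varphi_S(tV)\,e^{t^2V^\top\Sigma V/2}\Bigr]\le e^{(\varepsilon+16bt^4)n}.
\end{equation}

Let $\eta':=\eta/L^2$. Then $\E V^\top\Sigma V=4\tr(\Sigma_B\Sigma_{B'})/L^2\ge4\eta'n$. By \eqref{eq:R2}, the event $V^\top\Sigma V<2\eta'n$ has probability at most $be^{-4\eta'^2n/b}$. Since $0\le\varphi_S\le1$, inequality \eqref{eq:key} yields
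\[
\E\varphi_S(tV)\le e^{-(\eta't^2-16bt^4-\varepsilon)n}+be^{-4\eta'^2n/b}.
\]
Choose $t_0:=\sqrt{\eta'/(32b)}$ and $\varepsilon:=\eta't_0^2/16$. For $t\in[t_0/2,t_0]$, the first term is at most $e^{-\varepsilon n}$. Hence $\E\varphi_S(tV)\le e^{-c_1n}$ for large $n$, where $c_1=c_1(b,\eta)>0$.

Take $N_0$ to be an integer and put $\theta_0:=t_0/(L\sqrt{N_0})$. For $0<\theta\le\theta_0$, choose $N:=\lfloor t_0^2/(L\theta)^2\rfloor$. Then $N\ge N_0$ and $t\in[t_0/2,t_0]$, so \eqref{eq:power} gives
\[
|\E e^{\mathrm i\theta Z}|\le e^{-c_1n/(4N)}\le e^{-c\theta^2n},\qquad c:=\frac{c_1L^2}{4t_0^2}.
\]

Finally, the Fej\'er kernel $x\mapsto\theta_0^{-1}\int_{-\theta_0}^{\theta_0}(1-|\theta|/\theta_0)e^{\mathrm i\theta x}d\theta$ is nonnegative and equals one at $x=0$. Evaluating it at $Z-y$ and taking expectations gives
\[
\PP(Z=y)\le\frac1{\theta_0}\int_{\mathbb R}e^{-c\theta^2n}d\theta=\frac C{\sqrt n}.
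\]
This completes the proof. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:ent}}\label{app:ent}

Let $\tau:=\eta^{1/3}$. We first consider one random vector $X\in\{-1,1\}^n$ with covariance $\Sigma$, and show that
\begin{equation}\label{eq:lev}
H(X)\le\sum_tM_{tt}H(X_t)+\sqrt\tau\,n,\qquad M:=\Sigma(\Sigma+\tau I)^{-1}.
\end{equation}
We use a variant of volume sampling \cite{DRVW}. Choose a random set $T$ of coordinates with probabilities
\[
\PP(T)=\frac{\tau^{-|T|}\det\Sigma[T]}{\det(I+\Sigma/\tau)},
\]
where $\Sigma[T]$ is the principal submatrix. These probabilities sum to one by the expansion of the denominator in principal minors. Cramer's rule gives $\PP(t\notin T)=((I+\Sigma/\tau)^{-1})_{tt}$, so $\PP(t\in T)=M_{tt}$.

For $T$ of positive probability and $t\notin T$, put $v(t,T):=\det\Sigma[T\cup\{t\}]/\det\Sigma[T]$. This is the mean square error of the best affine predictor of $X_t$ from $X_T$. Since $h(p)\le2\sqrt{p(1-p)}$, we have $H(X_t\mid X_T)\le\sqrt{v(t,T)}$. Therefore
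\[
H(X)\le\sum_{t\in T}H(X_t)+\sum_{t\notin T}\sqrt{v(t,T)}.
\]
The identity $\PP(T)v(t,T)=\tau\PP(T\cup\{t\})$ gives $\E\sum_{t\notin T}v(t,T)\le\tau\E|T|\le\tau n$. Averaging over $T$ and applying the Cauchy--Schwarz inequality proves \eqref{eq:lev}.

Now let $M_i$ be the matrix in \eqref{eq:lev} for $X_i$, and put $\bar M:=\sum_iM_i$. Since $H(X_{i,t})\le1$, summing \eqref{eq:lev} gives
\begin{equation}\label{eq:sumH}
\sum_iH(X_i)\le\sum_t\max_iH(X_{i,t})+\tr(\bar M-I)_++K\sqrt\tau\,n,
\end{equation}
where $(\cdot)_+$ is the positive part of a symmetric matrix.

Write $\bar M=YY^\top$ with $Y:=[M_1^{1/2}\ \cdots\ M_K^{1/2}]$. The diagonal blocks of $Y^\top Y$ are $M_i\preceq I$. Hence $Y^\top Y\preceq I+O$, where $O$ consists of the off-diagonal blocks. As $M_i\preceq\Sigma_i/\tau$,
\[
\|O\|_{\mathrm F}^2=\sum_{i\ne i'}\tr(M_iM_{i'})\le K^2\eta n/\tau^2 .
\]
The eigenvalues of $\bar M$ are the $n$ largest eigenvalues of $Y^\top Y$. By Weyl's monotonicity theorem, $\tr(\bar M-I)_+\le\sqrt n\,\|O\|_{\mathrm F}\le K\eta^{1/6}n$. Substituting into \eqref{eq:sumH} completes the proof. \hfill$\blacksquare$

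\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

\subsection{A Single-Letter Bound}

\begin{lem}\label{lem:single}
Let $K\ge2$, and let $X_1,\dots,X_K\in\{-1,1\}^n$ be independent. Let $\delta n$ be the average of $\E d_{\mathrm H}(X_i,X_{i'})$ over $i<i'$. Then $\sum_t\max_iH(X_{i,t})\le KR_K(\delta)n$.
\end{lem}

\begin{IEEEproof}
Write $\max_iH(X_{i,t})=h(q_t)$ with $q_t\le1/2$, and let $q$ be the average of the $q_t$. Let $N_t$ be the number of $i$ with $X_{i,t}=1$. Then
\[
\binom K2\delta n=\sum_t\E[N_t(K-N_t)].
\]
Condition on all the bits $X_{i,t}$ except one of largest entropy. The count $N_t$ then takes one of two consecutive values, each with probability at least $q_t$.

One of these values lies between $1$ and $K-1$, so $\E[N_t(K-N_t)]\ge(K-1)q_t$. This gives $q\le K\delta/2$. Also $N_t(K-N_t)\le\lfloor K^2/4\rfloor$, so $\delta\le\delta_K$. If $K$ is even, one of the two values differs from $K/2$, so $\E[N_t(K-N_t)]\le K^2/4-q_t$. This gives $q\le K^2/4-\binom K2\delta$. The lemma follows from $\sum_th(q_t)\le nh(q)$.
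\end{IEEEproof}

\subsection{The Upper Bound}

We prove \eqref{eq:main} for large $n$, with $C=C(K,\varepsilon)$, under the assumption that
\begin{equation}\label{eq:gap}
R\ge R_{K+1}(\delta')+4\varepsilon\qquad\text{for all }\delta'\in[0,1]\text{ with }|\delta'-k/n|\le\varepsilon .
\end{equation}
The function $R_{K+1}$ is upper semicontinuous. So in part 1 of the theorem, \eqref{eq:gap} holds for some $\varepsilon>0$ and all large $n$. If $R>1/(K+1)$, a single $\varepsilon$ works for every $k$, which gives the upper bound in Corollary \ref{cor:main}.

Let $|A|\ge2^{Rn}$ and $b=b(\varepsilon)$. Apply Proposition \ref{prop:reg} repeatedly to the remaining part of $A$, until fewer than $2^{-\varepsilon n}|A|$ words are left. This produces disjoint $b$-regular codes, called \emph{pieces}, each of size at least $2^{(R-2\varepsilon)n}$.

Choose $\eta\in(0,\varepsilon]$ with $2\eta^{1/6}\le\varepsilon$. Call two pieces $B,B'$, possibly equal, \emph{adjacent} if
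\[
\tr(\Sigma_B\Sigma_{B'})<\eta n\qquad\text{and}\qquad|\E d_{\mathrm H}(X,Y)-k|\le\eta n,
\]
where $X,Y$ are independent and uniform on $B,B'$. For a nonadjacent pair, $\PP(d_{\mathrm H}(X,Y)=k)=O(n^{-1/2})$. This follows from Proposition \ref{prop:decay} if the first condition fails, and from \eqref{eq:var} and Chebyshev's inequality if the second fails.

Suppose that $K+1$ pieces, with repetitions allowed, are pairwise adjacent. Apply Proposition \ref{prop:ent} and Lemma \ref{lem:single} to independent uniform elements of these pieces. Dividing by $(K+1)n$ gives
\[
R-2\varepsilon\le R_{K+1}(\delta')+2\eta^{1/6}
\]
for some $\delta'$ with $|\delta'-k/n|\le\eta$. This contradicts \eqref{eq:gap}.

The adjacency graph therefore has no loop and no clique on $K+1$ vertices. By Fact \ref{f:MS}, at most a fraction $1-1/K$ of the pairs in $A^2$ lie in adjacent pieces. Nonadjacent pieces contribute $O(n^{-1/2})$ to $P^{(A)}(k)$, and the leftover words contribute at most $2\cdot2^{-\varepsilon n}$. This proves \eqref{eq:main}.

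\subsection{The Construction}\label{app:constr}

We build $K$ classes of words from \emph{blocks}. A block has integer parameters $0\le s\le K-1$ and $0<w<\ell$. It contains a separate group of $\ell$ coordinates for each class $i$ and each set $T$ of $s$ other classes. On this group, a word of class $i$ may be any pattern with exactly $w$ entries $+1$. Words of the classes in $T$ are constantly $+1$ there, and words of the remaining classes are constantly $-1$.

Take two words from different classes. On each group at least one of them is constant, so their distance on the block depends only on the two classes. By symmetry, it is the same for all pairs of classes. With $p=w/\ell$, this distance divided by the block length is
\[
d(s,p)=\frac{(1-p)s(K-s)+p(s+1)(K-s-1)}{\binom K2}.
\]
The classes have equal size, and each has rate $h(p)/K-o(1)$ as $\ell\to\infty$. In particular,
\[
d(0,p)=\frac{2p}K,\qquad
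d\Bigl(\frac{K-1}2,\frac12\Bigr)=\delta_K\ \ (K\text{ odd}),\qquad
d\Bigl(\frac K2,p\Bigr)=\frac{K^2/4-p}{\binom K2}\ \ (K\text{ even}).
\]
Where $R_K(\delta)<1/K$, a single block of the first or third kind asymptotically attains relative distance $\delta$ and rate $R_K(\delta)$. Where $R_K(\delta)=1/K$, we concatenate two of these blocks with $p=1/2$ in a suitable proportion.

The hypotheses of part 2 imply $0<\delta<\delta_K$. Choose $\kappa>0$ with $R<(1-\kappa)R_K(\delta)$, and take all $\ell$ and $w$ even. For large $n$, we obtain $K$ classes of equal size at least $2^{Rn}$ and of length $(1-\kappa)n+o(n)$. Their cross distance is an even number $k'=(1-\kappa)\delta n+o(n)$.

It remains to add exactly $k-k'=\kappa\delta n+o(n)$ to every cross distance, by appending a fixed word to each class. If $K=2$, append $k-k'$ coordinates on which the two classes differ. Otherwise $k-k'$ is even, and we use two arrays with $K$ rows. The columns of the first are all vectors with $\lfloor K/2\rfloor$ entries $+1$, each taken twice. Its rows are at a common even distance, equal to $\delta_K$ times their length. The columns of the second are the $K$ vectors with one entry $+1$, and its rows are at distance $2$. Copies of the first array and a bounded number of copies of the second give distance exactly $k-k'$.

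In both cases, the appended length is $\kappa(\delta/\delta_K)n+o(n)$. The total length is thus less than $n$ for large $n$, and we pad with constant coordinates. The classes are disjoint because $k>0$, so their union $A$ has $P^{(A)}(k)\ge1-1/K$. This proves part 2.

For $K\ge2$, we have $\delta_K>1/2$ and $R_K(1/2)=1/K$. Taking $\delta=1/2$ gives the lower bound in Corollary \ref{cor:main}. For $K=1$, that bound is trivial. \hfill$\blacksquare$

\section{Proofs of Theorems \ref{thm:lin} and \ref{thm:four}}\label{app:lin}

For a linear code $\mathcal C$, each coordinate $t$ defines a character $\chi_t(z)=z_t$ of $\mathcal C$. For a set $J$ of coordinates, let $\mathcal C_J:=\{z\in\mathcal C:z_t=1\text{ for all }t\in J\}$. Its codimension in $\mathcal C$ is at most the number of distinct nontrivial characters $\chi_t$ with $t\in J$.

Let $B\subseteq\mathcal C$. If $z$ is uniform on $\mathcal C$ and $X,Y$ are uniform on $B$, all independent, then $zXY$ is uniform on $\mathcal C$. Hence
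\begin{equation}\label{eq:transl}
P^{(\mathcal C)}(k)=\E_z\,\PP\bigl(d_{\mathrm H}(zX,Y)=k\mid z\bigr).
\end{equation}
We also note that $\tr(\Sigma_{zB}\Sigma_{z'B})=\tr(\Sigma_B\Sigma_{zz'B})$. Throughout this appendix, $K:=2^{j+1}$.

\subsection{Proof of Theorem \ref{thm:lin}}

We prove part 1 with $C=C(j,\varepsilon)$ under the assumption $R\ge L_{j+1}(k/n)+4\varepsilon$. If $R>2^{-j-1}$, a single $\varepsilon$ works for all $k$.

Let $|\mathcal C|\ge2^{Rn}$. Let $J$ be the set of coordinates whose character is trivial or occurs in at least $\sqrt n$ coordinates. Then $\mathcal C_J$ has codimension at most $\sqrt n$. For large $n$, Proposition \ref{prop:reg} gives a $b(\varepsilon)$-regular code $B\subseteq\mathcal C_J$ with $|B|\ge2^{(R-2\varepsilon)n}$. Write $\mu=\mu_B$, so that $\mu_t=1$ for $t\in J$.

Choose $\eta>0$ with $2\eta+2\eta^{1/6}\le\varepsilon$. Call a nonidentity element $z\in\mathcal C$ \emph{good} if
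\[
\tr(\Sigma_B\Sigma_{zB})<\eta n,\qquad
\Bigl|\sum_tz_t\mu_t^2-(n-2k)\Bigr|\le\eta n,\qquad
\Bigl|\sum_{t\notin J}z_t\mu_t^2\Bigr|\le\eta n .
\]
Given $z$, the mean of $\ip{zX}Y$ is $\sum_tz_t\mu_t^2$. So if the first or second condition fails, the conditional probability in \eqref{eq:transl} is $O(n^{-1/2})$, by Proposition \ref{prop:decay} or by \eqref{eq:var}. By orthogonality of characters, the sum in the third condition has second moment at most $n^{3/2}$. That condition therefore fails for a fraction $O(n^{-1/2})$ of all $z$.

By \eqref{eq:transl} and Fact \ref{f:BB}, it remains to rule out a subgroup $\mathcal H$ of order $K$ whose nonidentity elements are all good. Suppose that $\mathcal H$ exists. The translates $zB$, $z\in\mathcal H$, are constant on $J$, so Proposition \ref{prop:ent} gives
\begin{equation}\label{eq:linH}
K(R-2\varepsilon)n\le n-|J|+2K\eta^{1/6}n .
\end{equation}
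Every good $z$ satisfies $|\sum_{t\in J}z_t-(n-2k)|\le2\eta n$. The average of $z_t$ over the nonidentity elements of $\mathcal H$ is $1$ or $-1/(K-1)$. Consequently,
\[
-\frac{|J|}{K-1}-2\eta n\le n-2k\le|J|+2\eta n .
\]
It follows that
\[
n-|J|\le\min\{2k,\;Kn-2(K-1)k\}+2K\eta n\le K\bigl(L_{j+1}(k/n)+2\eta\bigr)n .
\]
With \eqref{eq:linH}, this gives $R\le L_{j+1}(k/n)+3\varepsilon$, a contradiction. Part 1 follows.

For part 2, suppose that all nonidentity words of a subcode of dimension $j+1$ have weight $k$. Each coordinate contributes $0$ or $2^j$ to their total weight $(2^{j+1}-1)k$, so $2^j\mid k$. If $2^j\nmid k$, there is no such subcode, and Fact \ref{f:BB} applies.

For part 3, use \eqref{eq:code} with $u=\min\{2^{1-j}k,\;n-(2-2^{1-j})k\}$ and $w=2^{1-j}k-u$. The length is at most $n$, and the dimension is $L_j(\delta)n+o(n)\ge Rn$. Pad with constant coordinates. Taking $\delta=1/2$ gives the lower bound in the last assertion of the theorem. \hfill$\blacksquare$

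\subsection{Proof of Theorem \ref{thm:four}}

By \eqref{eq:W}, we must bound $p:=P^{(\mathcal C)}(m)$ for a linear code $\mathcal C$ of dimension $d$. We may assume that $d$ is large and $p\ge d^{-1/2}$. Let $\kappa>0$ be small in terms of $j$ and $\varepsilon$.

Let $J$ be the set of coordinates whose average over the words of weight $m$ exceeds $\kappa$ in absolute value. By Parseval's identity on $\mathcal C$, these coordinates give at most $1/(p\kappa^2)\le\sqrt d/\kappa^2$ distinct characters. Hence $\dim\mathcal C_J\ge(1-\kappa)d$. Each of the $n':=n-|J|$ other coordinates contributes at least $(1-\kappa)/2$ to the average weight $m$. Therefore
\[
(1-\kappa)d\le n'\le\frac{2m}{1-\kappa}.
\]

View $\mathcal C_J$ as a code of length $n'$. Choose a $b(\kappa)$-regular subcode $B$ with $\log_2|B|\ge(1-\kappa)d-\kappa n'$, and let $z\in\mathcal C$ act on $B$ through its coordinates outside $J$. Define $\eta$ by $2\eta^{1/6}=\kappa$. Call a nonidentity $z$ \emph{good} if $\tr(\Sigma_B\Sigma_{zB})<\eta n'$.

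For fixed $z$, the coordinates in $J$ add a constant to the distance in \eqref{eq:transl}. By Proposition \ref{prop:decay}, the elements that are not good therefore contribute $O(d^{-1/2})$ to $p$. If all nonidentity elements of a subgroup of order $K$ were good, then Proposition \ref{prop:ent} would give
\[
K(1-\kappa)d\le(1+2K\kappa)n'\le\frac{1+2K\kappa}{1-\kappa}\,(K-2\varepsilon)d .
\]
This is false for small $\kappa$. Fact \ref{f:BB} now gives $p\le1-2^{-j}+O(d^{-1/2})$.

For the second assertion, let $\mathcal C$ be the code \eqref{eq:code} with $u=d-j$ and $w=2^{1-j}m-u$, and let $A$ be its dual. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:int}}\label{app:int}

Identify $x\in\{-1,1\}^n$ with the set $\{t:x_t=1\}$. Then $4|x\cap y|=\ip{x+\mathbf1}{y+\mathbf1}$. This has the form allowed in Proposition \ref{prop:decay}, and \eqref{eq:var} bounds its variance.

In the notation of the proof of Lemma \ref{lem:single}, coordinate $t$ contributes $\binom{N_t}2$ to the sum of the pairwise intersection sizes. One of the two conditional values of $N_t$ is at most $K-1$, so
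\[
\E\binom{N_t}2\le\binom K2-(K-1)q_t .
\]
If $\delta n$ is the average expected intersection size, then $q\le K(1-\delta)/2$. Hence $\sum_t\max_iH(X_{i,t})\le KS_K(\delta)n$. The upper bound argument in Appendix \ref{app:main} now applies with $|X\cap Y|$ in place of $d_{\mathrm H}(X,Y)$ and $S_{K+1}$ in place of $R_{K+1}$. This proves part 1.

For part 2, note that the hypothesis forces $\delta<1$. In a block of Appendix \ref{app:constr}, the intersection size of words from different classes is also constant. Divided by the block length, it equals $\bigl(\binom s2+ps\bigr)/\binom K2$. This is $0$ for $s=0$ and $1-2(1-p)/K$ for $s=K-1$.

If $\delta\ge1-1/K$, use one block with $s=K-1$ and $p\to1-K(1-\delta)/2$. If $0<\delta<1-1/K$, concatenate blocks with $s=0$ and $s=K-1$, both with $p=1/2$. If $\delta=0$, use only the block with $s=0$ and $p=1/2$.

Choose $\kappa>0$ with $R<(1-\kappa)S_K(\delta)$. For large $n$, we obtain $K$ classes of equal size at least $2^{Rn}$ on $(1-\kappa)n+o(n)$ points. They are disjoint, since on each group exactly one class is nonconstant. Their cross intersections have size $k'=(1-\kappa)\delta n+o(n)$, with $k'=0$ if $\delta=0$. Thus $0\le k-k'\le\kappa\delta n+o(n)$, and there is room to add $k-k'$ new points to every set. In the resulting family, at least a fraction $1-1/K$ of the ordered pairs meet in exactly $k$ points. \hfill$\blacksquare$

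\end{document}
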